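# Extracted Last, Tested First: A Short Security Proof for Cryptographic Model Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

In a commit-sample-prove audit, a provider commits to a machine learning model, receives fresh audit data, and proves in zero knowledge that the model passes a test on that data. Luck et al. proved that this protocol certifies the model on the underlying distribution, with knowledge error $\kappa+p_{\rm fpr}$. Here $\kappa$ is the knowledge error of the proof system and $p_{\rm fpr}$ is the false positive rate of the test. The difficult case is a commitment that is only computationally binding. There, their analysis tests the first extracted model on a sample that rewinding has biased, and must then cancel the bias.

We give a shorter proof of the full theorem, with the same parameters. We test the *last* extracted model on the *first* sample. The two are independent and this sample is unbiased, so the false positive bound applies directly. The running time follows by exchanging two runs of the extractor. Neither step computes a conditional success probability.

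## 1 Introduction

Cryptographic model certification (CMC) lets an auditor check a property of a model, such as accuracy or fairness, while the model stays secret. Luck et al. [10] showed that a provider who knows the audit data in advance can pass such a check with a model that behaves badly on new data. Their remedy is to draw the audit data after the model is committed. Their main theorem [10, Theorem 3] states that the resulting protocol is secure for any test with small false positive and false negative rates.

The intended reason is simple: a bad model that is fixed before the sample rarely passes the test. However, a computationally binding commitment need not fix a model, and the opening obtained from the prover may depend on the sample. The extractor of [10] therefore obtains one opening and then rewinds with fresh samples until it obtains a second. Its analysis asks whether the first model passes on the final sample. That sample was selected because extraction succeeded on it, so it no longer has the audit distribution. To compensate, the proof fixes the prover's coins, introduces a success probability $\epsilon_i$ and a set of good extractor inputs for each choice of coins, and cancels a factor $1/\epsilon_i$ through a chain of conditional probabilities.

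The key idea of this paper is to ask the opposite question. Imagine that the rewinding loop is always run, even when the first extraction fails. The model that it finds is independent of the first sample, and nothing has been done to bias that sample. This model can play the part of the model fixed in advance, and the simple argument goes through unchanged. Table 1 compares the two proofs.

**Table 1: The two analyses of knowledge soundness.**

| | Luck et al. [10] | This paper |
|---|---|---|
| Test analysed | first model, last sample | last model, first sample |
| Law of that sample | conditioned on success | the audit distribution |
| Error bound | weight by $\epsilon_i$, divide by $\epsilon_i$ | independence |
| Time bound | condition on coins and on success | exchange two runs |
| Provers given to the inner extractor | one per sample and choice of coins | one in total |
| Knowledge error | $\kappa+p_{\rm fpr}$ | $\kappa+p_{\rm fpr}$ |
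| Expected inner extractions | at most 2 | at most 2 |

In summary, we **(i)** bound the knowledge error with one use of independence, **(ii)** bound the running time with one use of symmetry, and **(iii)** prove the three remaining properties, so that the whole theorem follows from the definitions. The protocol, the theorem and, up to the order of its outputs, the extractor are those of [10]. Our contribution is the analysis. Its ingredients have precedents in other rewinding arguments, notably [4, 7, 12], which we discuss in Appendix A.

## 2 Threat Model

We work in the model of [10]. The provider is an arbitrary probabilistic polynomial-time (PPT) machine. The auditor follows the protocol but may try to learn the model from its view.

A model $h$ is a bit string of a fixed length, polynomial in the security parameter $\lambda$. The auditor draws a dataset $S\sim\mathcal D^n$ in polynomial time and evaluates models with a polynomial-time test $f(h,S)$. The property to be certified is a predicate $F(h)$, and $\tilde F(h)$ is a relaxation of it. Neither predicate needs to be efficiently computable. To certify training data as well, read $h$ throughout as the concatenation of the model and that data.

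## 3 Background

In the two indistinguishability notions below, distinguishers are PPT and may take auxiliary input of polynomial length, as is standard.

### 3.1 Zero Knowledge Proofs

Let $\mathsf{ZKP}=(\mathcal P,\mathcal V)$ be an interactive proof system for an NP relation $\mathcal R$.

**Perfect completeness.** If $(\mathsf x,\mathsf w)\in\mathcal R$, then $\mathcal V(\mathsf x)$ always accepts when it interacts with $\mathcal P(\mathsf x,\mathsf w)$.

**Knowledge soundness with error $\kappa$.** Let $\mathcal P^*=(\mathcal P_0,\mathcal P_1)$ be any stateful PPT prover, where $\mathcal P_0$ chooses a statement $\mathsf x$ and $\mathcal P_1$ then interacts with $\mathcal V(\mathsf x)$. There is an expected polynomial-time extractor $\mathcal E$ such that, for $\mathsf x\gets\mathcal P_0$ and $\mathsf w\gets\mathcal E(\mathsf x)$,
$$\Pr[(\mathsf x,\mathsf w)\in\mathcal R]\ \ge\ \Pr[\mathcal V\text{ accepts}]-\kappa .$$
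The extractor has non-black-box access to $\mathcal P^*$: it may use its code and random tape.

**Honest verifier zero knowledge.** There is a PPT simulator $\mathcal S$ such that, for every sequence of pairs $(\mathsf x,\mathsf w)\in\mathcal R$, the output $\mathcal S(\mathsf x)$ is indistinguishable from the view of $\mathcal V$ in an honest execution.

### 3.2 Cryptographic Commitments

A commitment to $h$ is $\mathsf{com}=\mathsf{Commit}(h;\rho)$ for a uniform string $\rho$, and we say that $(h,\rho)$ *opens* $\mathsf{com}$. The scheme is **binding** if PPT algorithms find openings of one commitment to two different messages only with negligible probability. It is **hiding** if commitments to any two messages of the same length are indistinguishable.

Like [10], we suppress key generation. If there is a commitment key, it is drawn once at the start, included in every statement, and kept fixed during rewinding.

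## 4 Secure Cryptographic Model Certification

We recall the definitions in §4.1 and state the theorem in §4.2. The complete proof is in §4.3, and §4.4 gives an example.

### 4.1 Syntax and Security Definitions

A CMC protocol consists of algorithms $(\mathsf{Commit},\mathsf{Prove},\mathsf{Audit})$. An interaction between $\mathsf{Prove}(h)$ and $\mathsf{Audit}$ produces a commitment $\mathsf{com}$ and the auditor's decision. The following requirements are from [10].

**Completeness with error $p$.** If $F(h)=1$, the auditor accepts $\mathsf{Prove}(h)$ with probability at least $1-p$.

**Binding.** The algorithm $\mathsf{Commit}$ is binding on models.

**$\tilde F$-relaxed knowledge soundness with error $\kappa'$.** Let $\mathsf{Prove}^*$ be any PPT provider, accepted with probability $p_{\rm acc}$. An extractor $\mathsf{Ext}$ receives $\mathsf{com}$, together with the code of $\mathsf{Prove}^*$ and the random tape that produced $\mathsf{com}$. It outputs $(h,\rho,h',\rho')$. It *wins* if $(h,\rho)$ opens $\mathsf{com}$ and at least one of the following holds:

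- $\tilde F(h)=1$;
- $(h',\rho')$ also opens $\mathsf{com}$, and $h'\ne h$.

For each $\mathsf{Prove}^*$, some expected polynomial-time $\mathsf{Ext}$ must win with probability $p_{\rm ext}\ge p_{\rm acc}-\kappa'$.

**Zero knowledge.** There is a PPT simulator that, given only $1^\lambda$, produces an output indistinguishable from the auditor's view of $\mathsf{Prove}(h)$ whenever $F(h)=1$. The view consists of the auditor's coins and incoming messages.

### 4.2 Secure CMC Template

Let $\mathsf{ZKP}$ be a proof system for the relation
$$\big((\mathsf{com},S),(h,\rho)\big)\in\mathcal R\iff \mathsf{com}=\mathsf{Commit}(h;\rho)\ \text{ and }\ f(h,S)=1 .$$
The commit-sample-prove protocol $\Pi_{\rm csp}$ has three steps.

1. $\mathsf{Prove}$ sends $\mathsf{com}=\mathsf{Commit}(h;\rho)$ for a uniform $\rho$.
2. $\mathsf{Audit}$ replies with $S\sim\mathcal D^n$.
3. They run $\mathsf{ZKP}$ on the statement $(\mathsf{com},S)$ with witness $(h,\rho)$. The auditor adopts the decision of $\mathcal V$.

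**Theorem 1** (Luck et al. [10, Theorem 3])**.** *Suppose that*
$$\Pr_{S\sim\mathcal D^n}[f(h,S)\ne1]\le p_{\rm fnr}\quad\text{for every }h\text{ with }F(h)=1,\tag{1}$$
$$\Pr_{S\sim\mathcal D^n}[f(h,S)=1]\le p_{\rm fpr}\quad\text{for every }h\text{ with }\tilde F(h)\ne1.\tag{2}$$
*Then the following hold.*

- *If $\mathsf{ZKP}$ is perfectly complete, then $\Pi_{\rm csp}$ is complete with error $p_{\rm fnr}$.*
- *If $\mathsf{Commit}$ is binding, then so is $\Pi_{\rm csp}$.*
- *If $\mathsf{ZKP}$ is knowledge sound with error $\kappa$, then $\Pi_{\rm csp}$ is $\tilde F$-relaxed knowledge sound with error $\kappa+p_{\rm fpr}$.*
- *If $p_{\rm fnr}$ is negligible, $\mathsf{Commit}$ is hiding and $\mathsf{ZKP}$ is honest verifier zero knowledge, then $\Pi_{\rm csp}$ is zero knowledge.*

*Proof sketch.* Only knowledge soundness requires an idea. Extract an opening on one sample, then rewind until a second opening appears. Different models break binding. If the models agree, then the second model passes the test on the first sample, which played no part in finding it. By (2), a bad model does this with probability at most $p_{\rm fpr}$.

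### 4.3 Proof of Theorem 1

**Binding.** This is the hypothesis on $\mathsf{Commit}$.

**Completeness.** By (1), the honest provider holds a valid witness in Step 3 except with probability $p_{\rm fnr}$. When it does, $\mathcal V$ accepts.

**Knowledge Soundness.** Fix $\mathsf{Prove}^*$ and let $r$ be its random tape, which determines $\mathsf{com}$. Define one prover $\mathcal P^*=(\mathcal P_0,\mathcal P_1)$ for $\mathsf{ZKP}$:

- $\mathcal P_0$ runs $\mathsf{Prove}^*$ on $r$ to get $\mathsf{com}$, draws $S\sim\mathcal D^n$ with separate coins, and outputs $(\mathsf{com},S)$.
- $\mathcal P_1$ hands $S$ to $\mathsf{Prove}^*$ and lets it interact with $\mathcal V$.

This reproduces an execution of $\Pi_{\rm csp}$, so $\mathcal V$ accepts with probability $p_{\rm acc}$. Let $\mathcal E$ be the extractor for $\mathcal P^*$.

A *trial* runs $\mathcal P_0$ and then $\mathcal E$, using the tape $r$ and fresh coins for everything else. It *succeeds* if $\mathcal E$ returns a valid witness, which the trial checks.

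Let $u_0,u_1,u_2,\dots$ be fresh coins for infinitely many trials. They are identically distributed, and independent of each other and of $r$. Trial $j$ is a fixed function of $(r,u_j)$. Write $S_j$ for its sample, $T_j$ for its running time, and $(h_j,\rho_j)$ for its witness if it succeeds. Knowledge soundness of $\mathsf{ZKP}$ gives
$$\Pr[\text{trial }0\text{ succeeds}]\ge p_{\rm acc}-\kappa,\qquad \mathbb E[T_0]\le\mathrm{poly}(\lambda).\tag{3}$$
Let $J$ be the least $j\ge1$ for which trial $j$ succeeds, with $J=\infty$ if there is none. This defines $J$ whether or not those trials are executed.

> $\mathsf{Ext}$: Run trial $0$, and abort if it fails. Otherwise run trials $1,\dots,J$ and output $(h_J,\rho_J,h_0,\rho_0)$.

*Running time.* For $j\ge1$, trial $j$ is executed on the event $A_j$ that trial $0$ succeeds and trials $1,\dots,j-1$ fail. Exchanging $u_0$ and $u_j$ preserves the joint distribution of all the coins. It turns $T_j$ into $T_0$, and $A_j$ into the event $J=j$. The expected time spent on trials is therefore
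$$\mathbb E[T_0]+\sum_{j\ge1}\mathbb E\big[T_j\,\mathbb I(A_j)\big]=\mathbb E[T_0]+\sum_{j\ge1}\mathbb E\big[T_0\,\mathbb I(J=j)\big]\le2\,\mathbb E[T_0].$$
So $\mathsf{Ext}$ runs in expected polynomial time. In particular it halts almost surely, so success of trial $0$ implies $J<\infty$ outside an event of probability zero.

*Knowledge error.* Let $B$ be the event that
$$J<\infty,\qquad \tilde F(h_J)\ne1,\qquad f(h_J,S_0)=1 .$$
Both $J$ and $h_J$ are determined by $(r,u_1,u_2,\dots)$, while $S_0\sim\mathcal D^n$ is determined by $u_0$. They are thus independent of $S_0$, and (2) gives $\Pr[B]\le p_{\rm fpr}$.

Suppose that trial $0$ succeeds, $J<\infty$, and $B$ does not occur. Both output pairs open $\mathsf{com}$. If $h_J\ne h_0$, then $\mathsf{Ext}$ wins. If $h_J=h_0$, then $f(h_J,S_0)=1$, which forces $\tilde F(h_J)=1$, and $\mathsf{Ext}$ wins again. By (3),
$$p_{\rm ext}\ \ge\ \Pr[\text{trial }0\text{ succeeds}]-\Pr[B]\ \ge\ p_{\rm acc}-\kappa-p_{\rm fpr}.$$

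**Zero Knowledge.** We use the simulator of [10]. For a message $m$, let $H(m)$ be the following distribution. Compute $\mathsf{com}=\mathsf{Commit}(m;\rho)$ for a uniform $\rho$, draw $S\sim\mathcal D^n$ with coins $\sigma$, and output $(\mathsf{com},\sigma,\mathcal S(\mathsf{com},S))$. The simulator outputs a sample of $H(0)$, where $0$ is the all-zero model.

Let $F(h)=1$. Since $H(m)$ is efficiently computed from $\mathsf{com}$ alone, hiding makes $H(0)$ and $H(h)$ indistinguishable.

To compare $H(h)$ with the real view, fix $\rho$ and $\sigma$. If $f(h,S)=1$, then $(h,\rho)$ is a valid witness, and the two distributions differ only in whether the view of $\mathcal V$ is simulated. Apply zero knowledge of $\mathsf{ZKP}$ to the worst such $(\rho,\sigma)$ for each $\lambda$, with $(\mathsf{com},\sigma)$ as auxiliary input. This gives one negligible bound on a distinguisher's advantage for all such choices. By (1), the other choices have total probability at most $p_{\rm fnr}$, which is negligible. ∎

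**Remark (bounded rewinding).** Aborting after trial $N$ adds at most $1/(N+1)$ to the knowledge error. Indeed, the output changes only if trial $0$ is the sole success among trials $0,\dots,N$. The $N+1$ events "trial $i$ is the sole success" are disjoint and equally likely.

### 4.4 Example: CMC for Accuracy

We recall the accuracy test of [10]. Let $\ell(h)$ be the error rate of $h$ on $\mathcal D$, and $\hat\ell_S(h)$ its error rate on $S$. For a threshold $t$ and margin $\delta>0$, set
$$F(h)=1\iff\ell(h)\le t,\qquad f(h,S)=1\iff\hat\ell_S(h)\le t+\delta,\qquad\tilde F(h)=1\iff\ell(h)\le t+2\delta .$$
Hoeffding's inequality [9] states that an average of $n$ independent $[0,1]$-valued variables exceeds its mean by at least $\delta$ with probability at most $e^{-2n\delta^2}$, and likewise for falling below it. Hence (1) and (2) hold with $p_{\rm fnr}=p_{\rm fpr}=e^{-2n\delta^2}$. Theorem 1 then gives knowledge error $\kappa+e^{-2n\delta^2}$.

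## 5 Conclusion and Future Work

Computational binding does not fix a model before the audit, but the rewinding loop supplies one that is independent of the audit data. Once that model is the one being tested, knowledge soundness needs only the false positive bound and a symmetry between trials.

The argument uses nothing about $S$ except that it can be sampled efficiently and independently of the provider's coins. It does not cover audit data that is reused across audits or leaked before the commitment. It would be interesting to find equally short extraction arguments for those settings.

## A Related Work

**Model certification.** The only earlier proof of Theorem 1 that we know is that of Luck et al. [10]. Our arguments for completeness, binding and zero knowledge are theirs, with the intermediate distribution $H(h)$ written out. Cody [6] studies when a zero-knowledge audit supports a conclusion about the population. That work absorbs binding failures into a soundness term and does not construct the extractor required here.

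**Extraction with probabilistic tests.** Running once and, on success, repeating until the next success is a standard device; see for example [2]. Luck et al. model their analysis on Nguyen [11, Theorem 5.1.6]. Almost special soundness [5], predicate special soundness [1] and adaptive special soundness [3] are general frameworks for protocols that test committed values. They handle far more than the single test considered here, and our proof uses none of them.

**Independence from the challenge.** Analyses of Kilian's protocol [4, 7] use rewinding to define a reference proof string that is independent of the verifier's challenge. Our $h_J$ has the same role. The independence of a successful rerun from the first challenge also appears in a batching lemma for lattice-based proofs [12, Lemma 18], where the rerun is described by its law conditioned on success. We claim no priority for that observation. Here we use it to prove Theorem 1 without ever identifying the law of the rerun. Finally, our running-time identity is a weighted form of Kac's recurrence formula [8], which the exchange of $u_0$ and $u_j$ proves directly in this setting.
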